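# A Coding Theorem for General Analog Channels via Mutual Information Dimension and Analog Polarization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li, Mahdavifar and Kang proposed mutual information dimension (MID) as the limit of error-free linear transmission of real numbers, and established it for sparse additive noise. In this paper, we treat general memoryless channels with real input. Encoders are linear with an offset known to the receiver, and MID is defined by quantizing only the input. We show that, once the coordinates of a code are multiplied by generic gains, its block error probability on any channel is at most a polynomial factor larger than on an erasure channel of nearly the same MID. Whenever MID exists for all input densities of finite variance, its supremum is the capacity for transmission that is stable under vanishing input noise. For regular channels, whose posterior has a local dimension, we prove three further results: a finite-length decodability criterion that is exact up to ties, a strong converse for generic gains, and MID polarization with a capacity-achieving successive cancellation decoder for generic kernel parameters. Two counterexamples show that achievability fails for gains fixed in advance, and that the converse fails if both genericity and stability are dropped.

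## I. Introduction

Shannon's theorem gives the number of bits that any memoryless channel can carry. Some channels can also carry real numbers exactly, and it is natural to ask how many. Li, Mahdavifar and Kang [1] posed this question for linear encoders and a general transition law. Building on Rényi's information dimension [2], they proposed MID as the answer, under conditions on the channel that they left unspecified. They proved that the sparse additive noisy channel $SANC(p)$ has limit $1-p$. They also showed that its MID polarizes like the capacity of the binary erasure channel (BEC), and that an analog polar code attains the limit.

Their analysis uses the fact that a use of SANC either preserves its input or destroys it. A general channel need not be additive, and it may reveal a fraction of a dimension. This happens, for instance, when the binary digits of the input are flipped independently, or when the noise has the Cantor distribution.

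In this paper, we give a coding theorem and a polarization theorem that cover such channels. Write $C$ for the supremum of the upper MID over input densities of finite variance, and $M$ for the block length. The results are as follows.

- For every channel, linear encoders with a known offset achieve every rate below $C$ with exact recovery. The polar code designed in [1] for SANC suffices, after its coordinates are multiplied by generic gains.
- No rate above $C$ can be achieved stably. If MID exists for all these input densities, every rate below $C$ can.
- A regular channel, one whose posterior has a local dimension, erases a random fraction $a_i\in[0,1]$ of coordinate $i$. For any linear code with generic gains, decodability is decided, up to ties, by comparing sums of the $a_i$ with ranks. This gives a strong converse without a stability requirement.
- The transform of [1], with one generic parameter per stage, polarizes the MID of every regular channel. Successive cancellation (SC) achieves every rate below the MID, using $O(M\log M)$ arithmetic operations and $M$ evaluations of fixed channel-dependent functions.

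The paper is organized as follows. Section II reduces transmission to compressed sensing (CS) with side information. Section III states the decodability criterion and the coding theorem. Section IV treats polarization, and Section V gives a universal structured construction. Section VI contains the counterexamples, and Section VII concludes. The longer proofs are in the appendices.

We now describe related work. Wu and Verdú [3] found the linear compression limit of discrete-continuous sources. Polarization [4], [5] was carried over to information dimension in [1] and [6], and Yuan et al. [7] proved the optimality of SC decoding. These polarization results exclude singular continuous distributions. Polarization of finite mutual information on compact groups is studied in [8]. Spatial coupling gives vanishing mean square error above the upper information dimension of a source [9]. Asymptotic errors for Gaussian matrices followed by nonlinear channels are computed in [10]. Almost every unstructured matrix is known to be injective almost everywhere on a measure of small dimension [11], [12].

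Our geometric arguments descend from Marstrand's projection and slicing theorems [13]–[15]. In particular, the dimension formulas in Theorem 4 are essentially those theorems for a product measure. Theorem 1 is a counterpart, for unique recovery, of the dimension formula of López and Moreira for scaled Cartesian products [16]. Random multipliers were used for polarization over finite fields in [17], and random column scaling was used in CS in [18]. Proposition 4 is in the spirit of Keleti's full-dimensional sets that avoid linear patterns [19].

Throughout, "generic" means outside a Lebesgue null set that may depend on the channel. Logarithms are to base 2.

## II. Duality between Analog Transmission and Compressed Sensing with Side Information

A channel $W$ is a Markov kernel from $\mathbb R$ to a standard Borel space, used independently on each coordinate. An input law $P$ is *admissible* if it has a density and finite variance. A linear encoder sends the message $\mathbf S\sim\mathcal N(0,\mathbf I_N)$ as

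$$\mathbf X=\mathbf A\mathbf S+\mathbf b. \tag{1}$$

Here $\mathbf A$ is an $M\times N$ matrix of rank $N$. The offset $\mathbf b$ has finite variance, is independent of $\mathbf S$, and is known to the receiver. It plays the role of the random frozen inputs in [1]. Some offset is necessary, as the channel $Y=|X|$ shows.

Let $\mathbf F$ be an $(M-N)\times M$ matrix whose kernel is the column space of $\mathbf A$. The receiver knows $\mathbf F\mathbf X=\mathbf F\mathbf b$. It can therefore decode by solving the following problem:

$$\text{recover }\mathbf X\text{ from }(\mathbf F\mathbf X,\mathbf Y). \tag{2}$$

*Proposition 1*. Let $P$ be admissible. For any $\mathbf F$ as above, there is an encoder (1) with column space $\ker\mathbf F$ whose output law is arbitrarily close to $P^M$ in total variation.

Proof. Take $\mathbf b\sim P^M$ and multiply a basis matrix of $\ker\mathbf F$ by a small constant. The claim follows from the continuity of translation in $L^1$. ∎

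For standard Gaussian $P$, no small constant is needed. One takes orthonormal columns and a standard Gaussian offset in their orthogonal complement.

It is thus enough to solve (2) for i.i.d. coordinates $(X_i,Y_i)$. We do so without assuming that $X_i$ has a density, so constant $Y_i$ gives ordinary CS. For additive noise, the duality of [1] applies CS to the noise itself. In that case no offset is needed, and the guarantee holds for every codeword.

For a vector $\mathbf t\in\mathbb R^M$ with nonzero entries, put

$$\mathbf F_{\mathbf t}=\mathbf F\,\mathrm{diag}(\mathbf t).$$

The corresponding generator is $\mathrm{diag}(\mathbf t)^{-1}\mathbf A$, which is the original code with gains $1/t_i$.

## III. Information-Theoretic Limit of Analog Transmission across General Channels

### A. Definitions and Modeling

A *pair* $(X;Y)$ consists of a real random variable $X$ of finite variance and an observation $Y$ in a standard Borel space. Let $\nu_y$ be the law of $X$ given $Y=y$. For $\ell\ge1$, let $I_\ell(x)$ be the dyadic interval of length $2^{-\ell}$ containing $x$, and let $I_0(x)=\mathbb R$. Define

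$$h_\ell(x,y)=-\log\nu_y(I_\ell(x)),\qquad h_\ell=h_\ell(X,Y).$$

Thus $\mathbb E h_\ell=H(\lfloor2^\ell X\rfloor\mid Y)$ for $\ell\geq 1$.

*Definition 1* (*Conditional and Mutual Information Dimension*): Put

$$\underline d(X|Y)=\liminf_{\ell\to\infty}\mathbb E h_\ell/\ell,$$

and write $d(X|Y)$ when the limit exists. For a channel with admissible input law $P$, the upper MID is $\overline d_P=1-\underline d(X|Y)$. It is called the MID, $d_P$, when the limit exists. Finally,

$$C=\sup_{P\text{ admissible}}\overline d_P .$$

In [1] the output is quantized as well. Leaving it unquantized, as in [6], makes MID independent of how outputs are labeled. Both definitions give $1-p$ for $SANC(p)$.

*Definition 2* (*Local Dimension*): A pair is *regular* if

$$a=a(X,Y)=\lim_{\ell\to\infty}h_\ell/\ell$$

exists almost surely. A channel is regular if standard Gaussian input gives a regular pair. It is a *mixture channel* if, for that input, $\nu_Y$ almost surely has no singular continuous part.

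*Proposition 2*. For every pair:

(a) $\mathbb E\,(h_\ell-h_k-(\ell-k))_+$ is bounded uniformly over $0\le k\le\ell$.

(b) Almost surely, $-\log\nu_Y([X-2^{-\ell},X+2^{-\ell}])=h_\ell+O(\log\ell)$.

(c) If the pair is regular, then $a\in[0,1]$ and $d(X|Y)=\mathbb Ea$.

Moreover, a regular channel gives a regular pair, with the same function $a(x,y)$, for every admissible input. With $c(x)=1-\int a(x,y)W(dy|x)$,

$$d_P=\int c\,dP,\qquad C=\operatorname{ess\,sup}c. \tag{3}$$

Proof. In Appendix I.

Mixture channels are regular, with $a=0$ at atoms of the posterior and $a=1$ elsewhere. They include SANC, clipping and $Y=|X|$. Additive Cantor noise gives a regular channel with $a=\log2/\log3$.

*Definition 3* (*Achievable Dimension Rate*): A rate $R$ is *achievable* if there are encoders (1) with $M\to\infty$ and $N\ge RM$, and decoders with $\Pr\{\hat{\mathbf S}\ne\mathbf S\}\to0$.

For stability, the channel is fed $\mathbf X+\sigma\mathbf Z$, where $\mathbf Z$ is independent standard Gaussian noise. The decoder may depend on $\sigma$, but the encoder may not. The rate is *stably achievable* if, for some $\varepsilon_M\to0$,

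$$\limsup_{\sigma\to0}\Pr\{\|\hat{\mathbf S}-\mathbf S\|>\sigma^{1-\varepsilon_M}\}\le\varepsilon_M .$$

Stability says that the decoder loses a vanishing fraction of the available digits of precision.

### B. Fractional Erasures

Let $\mathbf F$ be any real matrix with $M$ columns. For a set $T$ of columns, let $r(T)$ be its rank, and call $T$ *dependent* if $r(T)<|T|$. Let $(X_i;Y_i)$ be independent copies of a pair, with associated variables $h_{i,\ell}$ and $a_i$. We write $a(T)=\sum_{i\in T}a_i$, and likewise for other vectors.

*Theorem 1*. The following hold for almost every $\mathbf t$.

(a) The law of $\mathbf X$ given $(\mathbf F_{\mathbf t}\mathbf X,\mathbf Y)$ is almost surely the point mass at $\mathbf X$ on the event

$$\liminf_{\ell\to\infty}\frac1\ell\sum_{i\in T}h_{i,\ell}<r(T)\quad\text{for every dependent }T. \tag{4}$$

For a regular pair, the inequality reads $a(T)<r(T)$.

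(b) If the pair is regular, every decoder is almost surely wrong on the event that $a(T)>r(T)$ for some $T$.

Proof. In Appendix II.

*Remark 1*: Suppose that $\mathbf F$ has $M-N$ rows and that any $M-N$ columns are independent, as for a real Reed–Solomon code. For a regular pair and generic gains, the least error probability in (2) then satisfies

$$\Pr\Big\{\sum_i(1-a_i)<N\Big\}\le P_e\le\Pr\Big\{\sum_i(1-a_i)\le N\Big\}.$$

The lower bound holds for every code of dimension $N$ with generic gains.

Let $e_{\mathbf F}(q)$ be the probability that a random set, containing each column independently with probability $q$, is dependent. This is the failure probability of the code on an erasure channel. The next theorem shows that erasures are essentially the worst case. It does not assume regularity.

*Theorem 2*. Suppose that $\underline d(X|Y)\le p$ and $q=p+1/M<1$. The following hold for almost every $\mathbf t$.

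(a) $\mathbf X$ can be recovered from $(\mathbf F_{\mathbf t}\mathbf X,\mathbf Y)$ with error probability at most $2M^2e_{\mathbf F}(q)$.

(b) If $d(X|Y)$ exists, there are decoders $g_\sigma$ such that

$$\limsup_{\sigma\to0}\Pr\Big\{\sup_{\|\mathbf w\|\le\sigma}\|g_\sigma(\mathbf F_{\mathbf t}\mathbf X+\mathbf w,\mathbf Y)-\mathbf X\|>\sigma^{1-1/M}\Big\}\le8M^5e_{\mathbf F}(q).$$

Proof. In Appendix III.

### C. Operational Meaning of Mutual Information Dimension

*Theorem 3*. Let $W$ be any memoryless channel with real input.

(a) Every rate $R<C$ is achievable.

(b) If $d_P$ exists for every admissible $P$, every $R<C$ is stably achievable by the same codes.

(c) No rate $R>C$ is stably achievable. This also holds for nonlinear encoders with shared randomness, provided that each channel input has an admissible law.

(d) Suppose that $W$ is regular and $R>C$. Let $\mathbf A$ be any $M\times N$ matrix of rank $N\ge RM$. For almost every $\mathbf t$, the generator $\mathrm{diag}(\mathbf t)^{-1}\mathbf A$, with any decoder and any offset for which $\mathbf X$ has a density, satisfies

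$$\Pr\{\hat{\mathbf S}=\mathbf S\}\le e^{-2M(R-C)^2}.$$

For a mixture channel, this holds for every $\mathbf t$ with nonzero entries.

Proof. In Appendix IV.

## IV. Polarization of General Channels

### A. One-Step Transformation

The kernel of [1] is

$$\mathbf G(\beta)=\begin{pmatrix}\beta&\beta\\0&1\end{pmatrix}.$$

Take two independent copies $(X;Y)$ and $(X';Y')$ of a pair, and write $(X,X')^T=\mathbf G(\beta)(U_1,U_2)^T$. Then $U_1=X/\beta-X'$ and $U_2=X'$. The *minus pair* is $(U_1;Y,Y')$, and the *plus pair* is $(U_2;Y,Y',U_1)$.

*Theorem 4*. Let the original pair be regular. For almost every $\beta\in[1,2]$, both new pairs are regular, with local dimensions

$$a^-=\min(1,a+a'),\qquad a^+=(a+a'-1)_+ . \tag{5}$$

On the event $a+a'<1$, the posterior of the plus pair is almost surely a point mass.

Proof. In Appendix V.

Since $(a+a'-1)_+\le aa'$, the conditional dimensions satisfy

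$$d^-+d^+=2d,\qquad d^+\le d^2. \tag{6}$$

Equality holds exactly when $a\in\{0,1\}$ almost surely. Thus the BEC recursion of [1] gives the smallest one-step polarization among regular channels of a given MID.

### B. Polarization and SC Decoding

Let $M=2^n$. Apply the recursive transform of [1], using $\mathbf G(\beta_j)$ at the $j$-th stage counted from the channel. Let $\mathbf U$ be the vector that it maps to the i.i.d. vector $\mathbf X$. The synthetic pairs $(U_i;\mathbf Y,U_1^{i-1})$ are obtained from $(X;Y)$ by $n$ minus or plus steps.

*Theorem 5*. Let $(X;Y)$ be regular with $d(X|Y)=d$. Choose $\beta_1,\beta_2,\ldots$ independently and uniformly in $[1,2]$. With probability one, the following hold.

(a) For every $\delta\in(0,1/2)$, the fractions of synthetic pairs with conditional dimension below $\delta$ and above $1-\delta$ tend to $1-d$ and $d$, respectively.

(b) Let $R<1-d$ and $0<\gamma<1/2$. For large $M$, one can select at least $RM$ indices so that SC decoding recovers $\mathbf X$ from $\mathbf Y$ and the remaining $U_i$ with error probability at most $2^{-M^\gamma}$. The decoder uses $O(M\log M)$ real arithmetic operations and $M$ evaluations of Borel functions from a finite list that does not depend on $M$.

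Proof. In Appendix V.

By Proposition 1, these codes achieve every rate below $C$ on a regular channel. The functions in (b) depend on the pair, the rate and the first few $\beta_j$. We make no claim about the cost of evaluating them.

## V. Universal Structured Construction of Codes and Measurement Matrices

The indices selected in Theorem 5 depend on the channel. With one gain per coordinate, a single selection serves all channels of a given MID.

Fix $p\in(0,1)$ and $0<\gamma<1/2$. Let $\mathbf F$ be the measurement matrix constructed in [1] for $SANC(p)$, with kernel $\mathbf G(1)$. It has $pM+o(M)$ rows. It also satisfies $e_{\mathbf F}(p)\le2^{-M^\gamma}$, because every erasure pattern corrected by the binary polar code is corrected over $\mathbb R$ [1, Appendix IV].

*Corollary 1*. For every pair with $\underline d(X|Y)\le p$, every $M=2^n>1/(1-p)$, and almost every $\mathbf t$, the vector $\mathbf X$ can be recovered from $(\mathbf F_{\mathbf t}\mathbf X,\mathbf Y)$ with error probability at most

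$$2e^{1/p}M^2\,2^{-M^\gamma}.$$

Proof. Raising the erasure probability from $p$ to $p+1/M$ multiplies the probability of each pattern by at most $(1+1/(pM))^M\le e^{1/p}$. Apply Theorem 2(a). ∎

Thus the code of [1], with generic gains and the offset of Proposition 1, approaches rate $1-p$ on every channel with $\overline d_P\ge1-p$. Taking $Y$ constant, its measurement matrix with generically scaled columns recovers every finite-variance i.i.d. source of lower information dimension at most $p$. Singular sources are included. Neither the number of rows nor the error bound depends on the channel or source.

## VI. Necessity of the Assumptions

We first show that no family of codes fixed in advance is universal. This applies in particular to the codes of [1] with any fixed $\beta$.

*Proposition 3*. For any countable family of generator matrices with $N\geq1$, there is a regular additive-noise channel with $C=1$ on which each of them has error probability one, for every offset and decoder.

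Proof. Choose a nonzero codeword $\mathbf v^{(k)}$ in the $k$-th code. The entries of $\mathbf v^{(1)},\ldots,\mathbf v^{(j)}$ generate a free abelian subgroup of $\mathbb R$ of finite rank. Take a finite box $\Phi_j$ in this group, so large that translation by any of these entries changes its uniform law by at most $1/j$ in total variation.

Let the noise be $E=\sum_j\rho_j\xi_j$, with $\xi_j$ independent and uniform on $\Phi_j$. Choose $\rho_j>0$ decreasing so fast that $\delta_j=\sum_{i\ge j}\rho_i\max_{x\in\Phi_i}|x|$ satisfies

$$\sum_{i\le j}\log|\Phi_i|=o(\log(1/\delta_j)).$$

For $\delta_{j+1}\le\delta<\delta_j$, the support of $E$ is covered by $\prod_{i\le j}|\Phi_i|=\delta^{-o(1)}$ balls of radius $\delta$. Each posterior is supported on a reflected translate of this set, so $\mathbb E2^{h_\ell}\le2^{o(\ell)}$. Borel–Cantelli gives $a=0$, and hence $C=1$.

Fix a code, with chosen codeword $\mathbf v=\mathbf A\mathbf u$. For a fixed integer $m$, the shift

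$$(\mathbf S,\mathbf E)\mapsto(\mathbf S+m\rho_j\mathbf u,\ \mathbf E-m\rho_j\mathbf v)$$

preserves the output. It changes the joint law by $o(1)$ in total variation as $j\to\infty$. The disjoint events $\{\hat{\mathbf S}=\mathbf S+m\rho_j\mathbf u\}$, $0\le m<L$, therefore each have probability $\Pr\{\hat{\mathbf S}=\mathbf S\}+o(1)$. The success probability is thus at most $1/L$ for every $L$. ∎

Next we show that exceptional matrices with unstable decoders can exceed MID. Hence MID is not the limit for every channel under the unrestricted Definition 5 of [1].

*Proposition 4*. There is a regular additive-noise channel with $C=0$ on which, for every $M\ge 2$, a subspace of dimension $M-1$ can be decoded without error.

Proof. We specify the binary digits of the noise $E\in[0,1)$. For each $j\ge2$, reserve the positions from $j^3-j$ to $j^3+j$. All other positions carry independent fair bits, called free bits. The reserved positions carry zeros, except that position $j^3$ carries a copy of a free bit. Arrange that each free bit is copied infinitely often.

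The reserved positions have density zero, so the law of $E$ has local dimension one. Under Gaussian input, the posterior of $E$ has a positive continuous density with respect to that law. By Proposition 2(b), $a=1$ and $C=0$.

Use the code $\{\mathbf x:\sum_i2^{i-1}x_i=0\}$. The receiver computes $T=\sum_i2^{i-1}Y_i=\sum_i2^{i-1}E_i$. For $j>M$, the zeros prevent carries, and

$$\lfloor2^{j^3}T\rfloor\bmod2^M=\sum_i2^{i-1}\,(\text{digit }j^3\text{ of }E_i).$$

This reveals every free bit of every $E_i$, and hence the codeword. ∎

## VII. Concluding Remarks

The correspondence between sparse noise and erasures found in [1] is a case of a general principle. With generic gains, a regular analog channel erases a fraction of each coordinate, and the code matters only through its ranks. This accounts for the coding theorem, for polarization, and for the universality of erasure designs.

Two questions are left open. Theorem 5 uses independent kernel parameters, and we do not know whether a single generic $\beta$ at all stages suffices. Our stability results let $\sigma\to0$ at fixed block length, and they do not say how small $\sigma$ must be for a given channel.

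## Appendix I
### Proof of Proposition 2

Finite variance gives $\mathbb Eh_1<\infty$. For $1\le k\le\ell$, each interval of generation $k$ has $2^{\ell-k}$ subintervals of generation $\ell$. Hence $\mathbb E2^{h_\ell-h_k}\le2^{\ell-k}$. Since $u_+\le2^u$, part (a) follows.

The ball in (b) contains $I_\ell(X)$ and lies in the union of that interval and its two neighbors. The ratio of its mass to $\nu_Y(I_\ell(X))$ therefore has expectation at most 3. By Borel–Cantelli, the ratio is eventually at most $\ell^2$.

Part (c) follows from (a), Fatou's lemma, and bounded convergence applied to $\min(1,h_\ell/\ell)$.

For the last assertion, let $\nu_y$ refer to Gaussian input, and let $P$ have density $f$ with respect to the Gaussian law. The posterior under $P$ is $f\nu_y/\int f\,d\nu_y$. By martingale convergence, the ratio of the two posterior masses of $I_\ell(X)$ tends to a positive finite limit, almost surely under $P$. So $a$ is unchanged, and $d_P=\int c\,dP$. Conditioning the Gaussian law on a set where $c$ is near its essential supremum gives (3). ∎

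## Appendix II
### Proof of Theorem 1

It suffices to let $\mathbf t$ range over a bounded box. Implied constants may depend on this box and on $\mathbf F$.

*Lemma 1*. If $B$ is an independent set of columns, then for every $\mathbf v$ and $\delta>0$,

$$\operatorname{vol}\{\mathbf t:\|\mathbf F_{\mathbf t}\mathbf v\|\le\delta\}=O\Big(\prod_{i\in B}\frac{\delta}{|v_i|}\Big).$$

Proof. Fix the $t_i$ outside $B$. By independence, $(t_iv_i)_{i\in B}$ is confined to a ball of radius $O(\delta)$. ∎

*Lemma 2*. Let $\mu$ be a probability measure on $\mathbb R^k$, let $\pi$ be a linear map of rank $r$, and let $\mu_u$ be the conditional law given $\pi x=u$. For $\mu$-almost every $x$, there is a finite $K(x)$ such that, for all dyadic cubes $Q$,

$$\mu_{\pi x}(Q)\le K(x)\liminf_{\delta\to0}\delta^{-r}\mu\{x'\in Q:\|\pi(x'-x)\|\le\delta\}.$$

Here $\delta$ runs through powers of two.

Proof. We use two standard differentiation results [14, Chapter 2]. For almost every $u$, the value $\mu_u(Q)$ is the limit of the conditional probability of $Q$ given $\pi x\in B(u,\delta)$. Also, $\liminf\delta^{-r}(\pi\mu)(B(u,\delta))>0$ for $\pi\mu$-almost every $u$. There are only countably many cubes. ∎

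*Part (a).* Fix $\mathbf y$, and let $\mathcal K_{\mathbf y}$ be the set of vectors satisfying (4). Fix any $\mathbf x$. We claim that for almost every $\mathbf t$ there is no $\mathbf x'\in\mathcal K_{\mathbf y}$ with $\mathbf x'\ne\mathbf x$ and $\mathbf F_{\mathbf t}(\mathbf x'-\mathbf x)=0$.

The support $T$ of such a difference is dependent. By taking a countable union, we may fix $T$ and $\eta>0$, and consider only those $\mathbf x'$ for which:

- $|x_i'-x_i|\ge\eta$ for all $i\in T$;
- for infinitely many $\ell$, the dyadic cube of side $2^{-\ell}$ containing $\mathbf x'_T$ has $\bigotimes_{i\in T}\nu_{y_i}$-mass at least $2^{-\ell(r(T)-\eta)}$.

At generation $\ell$ there are at most $2^{\ell(r(T)-\eta)}$ such cubes. In each cube that contains a candidate, fix one candidate $\mathbf z$. If any candidate in that cube has the same measurements as $\mathbf x$, then $\|\mathbf F_{\mathbf t}(\mathbf z-\mathbf x)\|=O(2^{-\ell})$. Lemma 1, applied to a basis of $T$, bounds the volume of these $\mathbf t$ by $O_\eta(2^{-\ell r(T)})$. The total at generation $\ell$ is $O_\eta(2^{-\eta\ell})$. Borel–Cantelli proves the claim.

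By Fubini, for almost every $\mathbf t$ the claim holds almost surely at $(\mathbf X,\mathbf Y)$. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $(\mathbf F_{\mathbf t}\mathbf X,\mathbf Y)$. The claim also holds at $(\mathbf X',\mathbf Y)$. Therefore $\mathbf X=\mathbf X'$ almost surely on $\{\mathbf X\in\mathcal K_{\mathbf Y}\}$, which proves (a).

*Part (b).* Fix $T$, and work on the event that $T$ is minimal under inclusion among sets with $a(T)>r(T)$. Then

$$a(T\setminus T')>r(T)-r(T')\quad\text{for all }T'\subsetneq T. \tag{7}$$

In particular, $a_i>0$ for every $i\in T$.

Let $\mathcal P$ be the convex hull of the indicator vectors of the independent subsets of $T$. Edmonds' theorem [20] states that, for $w\ge0$,

$$\max\{\theta(T):\theta\in\mathcal P,\ \theta\le w\}=\min_{T'\subseteq T}\big(r(T')+w(T\setminus T')\big).$$

Take $w=(1-\eta)a$ with $\eta$ small. By (7), the minimum is $r(T)$. We obtain a convex combination $\theta$ of indicator vectors of bases of $T$ with $\theta_i<a_i$ for every $i\in T$.

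Reveal the coordinates outside $T$ to the decoder. Given $\mathbf Y=\mathbf y$, the remaining vector has law $\mu=\bigotimes_{i\in T}\nu_{y_i}$. It is observed through the restriction $\pi_{\mathbf t}$ of $\mathbf F_{\mathbf t}$ to $T$. Let $Q_\ell$ be the dyadic cube of side $2^{-\ell}$ containing its true value $x$. Let $\psi_\ell(\mathbf t)$ be the lower limit in Lemma 2 for $Q_\ell$ and $\pi_{\mathbf t}$.

Fatou's lemma and Lemma 1 give

$$\int\psi_\ell\,d\mathbf t\le O(1)\int_{Q_\ell}\min_{B}\prod_{i\in B}|x_i'-x_i|^{-1}\,d\mu(x')\le O(1)\prod_{i\in T}\int_{I_\ell(x_i)}\frac{d\nu_{y_i}(z)}{|z-x_i|^{\theta_i}} .$$

The minimum is over bases of $T$, and we bounded it by a weighted geometric mean. By Proposition 2(b), the $i$-th factor is at most $2^{-\ell(a_i-\theta_i)+o(\ell)}$. Since $\psi_\ell$ is nonincreasing in $\ell$, it tends to zero for almost every $\mathbf t$.

By Fubini and Lemma 2, for almost every $\mathbf t$ the posterior almost surely has no atom at the true value on our event. An estimate, even a randomized one, has probability zero of being correct at a point that is not an atom. A union over $T$ completes the proof. ∎

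## Appendix III
### Proof of Theorem 2

*Lemma 3*. Let $\alpha_1,\ldots,\alpha_M\in[0,1]$ be independent, with means at most $p$, and let $q=p+1/M<1$. With probability at least $1-2M^2e_{\mathbf F}(q)$,

$$\alpha(T)\le r(T)-\frac1{2M}\quad\text{for every dependent }T.$$

Proof. Put $\eta=1/M$. Given $\alpha$, form a set $\mathcal E$ by including each $i$ independently with probability $(1-\eta)\alpha_i+\eta$. Unconditionally, these inclusions are independent and have probabilities at most $q$. By Markov's inequality,

$$\Pr\{\mathcal E\text{ dependent}\mid\alpha\}\le\frac1{2M^2}$$

except with probability $2M^2e_{\mathbf F}(q)$.

Suppose this bound holds. An independent $\mathcal E$ satisfies $|\mathcal E\cap T|\le r(T)$, so

$$(1-\eta)\alpha(T)+\eta|T|=\mathbb E\big[|\mathcal E\cap T|\ \big|\ \alpha\big]\le r(T)+\eta/2.$$

For dependent $T$ we have $|T|\ge r(T)+1$. Hence $(1-\eta)(\alpha(T)-r(T))\le-\eta/2$. ∎

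*Part (a).* Apply Lemma 3 to $\alpha_i=\min(1,h_{i,\ell}/\ell)$ along a sequence of $\ell$ attaining $\underline d(X|Y)$. The means are at most $p+o(1)$, and $e_{\mathbf F}$ is continuous. By Proposition 2(a), the truncation error tends to zero in probability.

With probability at least $1-2M^2e_{\mathbf F}(q)-o(1)$, we therefore have $\ell^{-1}\sum_{i\in T}h_{i,\ell}\le r(T)-1/(4M)$ for every dependent $T$. The probability that this happens infinitely often is at least $1-2M^2e_{\mathbf F}(q)$. Theorem 1(a) applies on that event.

*Part (b).* Put

$$J=4M^3,\qquad L=\Big\lfloor\frac{\log(1/\sigma)}J\Big\rfloor,\qquad\ell=JL.$$

Then $\sigma\le2^{-\ell}\le2^J\sigma$. For $1\le j\le J$, define

$$s_{j,i}=\frac{h_{jL}(x_i,y_i)-h_{(j-1)L}(x_i,y_i)}{L}.$$

Given $\mathbf y$, let $\mathcal K$ consist of the $\mathbf x$ for which these numbers are finite and, for all $j$ and $T$,

$$s_j(T)\le r(T)+\frac1J-\frac{\mathbf 1\{T\text{ dependent}\}}{2M}. \tag{8}$$

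This is a union of dyadic cubes of side $2^{-\ell}$. Because $d(X|Y)$ exists, each $\mathbb Es_{j,i}$ tends to it as $L\to\infty$. Applying Lemma 3 to $\min(1,s_{j,i})$ for each $j$, and using Proposition 2(a), gives

$$\Pr\{\mathbf X\notin\mathcal K\}\le2JM^2e_{\mathbf F}(q)+o(1). \tag{9}$$

The decoder finds the first cube of $\mathcal K$ containing a point whose measurements are within $\sigma$ of the observed ones, and outputs its center. If $\mathbf X\in\mathcal K$, such a cube exists.

For a true vector $\mathbf x$ and a candidate $\mathbf x'$, put $\mathbf v=\mathbf x'-\mathbf x$ and

$$T_j=\{i:|v_i|>2^{-jL}\},\qquad T_1\subseteq\cdots\subseteq T_J.$$

Call $(\mathbf t,\mathbf x,\mathbf y)$ *bad* if some $\mathbf x'\in\mathcal K$ has $\|\mathbf F_{\mathbf t}\mathbf v\|\le2^{1-\ell}$ and the last $4M^2$ sets $T_j$ are all dependent.

Suppose that $\|\mathbf F_{\mathbf t}\mathbf v\|\le2^{1-\ell}$ and $T_j$ is independent. The coordinates outside $T_j$ are at most $2^{-jL}$, and solving for the others gives $\|\mathbf v\|=O_{\mathbf t}(2^{-jL})$. Hence, if $\mathbf x\in\mathcal K$ and the triple is not bad, the decoding error for every $\|\mathbf w\|\le\sigma$ is

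$$O_{\mathbf t}\big(2^{-(J-4M^2+1)L}\big)=o(\sigma^{1-1/M}).$$

It remains to bound the volume of bad $\mathbf t$. Fix $\mathbf x$, $\mathbf y$, and a chain $(T_j)$ whose last $4M^2$ sets are dependent. Let $j_i$ be the first index with $i\in T_{j_i}$, or $J+1$ if there is none. Put $\Sigma=\sum_jr(T_j)$.

The coordinate $x_i'$ lies in one of at most three intervals of generation $(j_i-1)L$, where generation zero is $\mathbb R$. Thus $\mathbf x'$ lies in one of at most $3^M$ boxes. Conditional on its box, the posterior probability of its cube of side $2^{-\ell}$ is

$$2^{-L\sum_js_j(T_j)}\ge2^{-L(\Sigma+1-2M)},$$

by (8) applied at $\mathbf x'$. At most $3^M2^{L(\Sigma+1-2M)}$ cubes therefore contain candidates with this chain.

Choose a basis $B$ of $T_J$ with $|B\cap T_j|=r(T_j)$ for all $j$. Since $T_J$ is dependent,

$$\sum_{i\in B}(J-j_i)=\Sigma-r(T_J)\ge\Sigma-M+1.$$

Fix one candidate in each cube and apply Lemma 1 with $\delta=O(2^{-\ell})$. Each cube contributes volume $O(2^{-L(\Sigma-M+1)})$. Summing over cubes and over the at most $(J+1)^M$ chains gives $O(2^{-ML})$, uniformly in $\mathbf x$ and $\mathbf y$.

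This bound is summable in $L$. For almost every $\mathbf t$, the probability of a bad triple therefore tends to zero. Together with (9), this proves (b). ∎

## Appendix IV
### Proof of Theorem 3

*Parts (a) and (b).* We may assume $R>0$. Choose $P$ and $p$ with $R<1-p<\overline d_P$. Let $N=\lceil RM\rceil$, and let $\mathbf F$ be an $(M-N)\times M$ Vandermonde matrix with distinct nodes. Then $e_{\mathbf F}(p+1/M)$ is a binomial tail and decays exponentially. Fix $\mathbf t$ as in Theorem 2, and use Proposition 1 with total variation error $1/M$. This proves (a).

For (b), the actual channel input is $\tilde{\mathbf X}=\mathbf X+\sigma\mathbf Z$. Its law tends to that of $\mathbf X$ in total variation. The receiver knows $\mathbf F_{\mathbf t}\tilde{\mathbf X}$ up to the error $\sigma\mathbf F_{\mathbf t}\mathbf Z$, whose norm is at most $\sigma\log(1/\sigma)$ with probability tending to one.

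Apply Theorem 2(b) at that noise level, subtract the offset, and apply a left inverse of the generator. For small $\sigma$, the error in $\mathbf S$ is at most $\sigma^{1-2/M}$, except with probability $8M^5e_{\mathbf F}(p+1/M)+1/M+o(1)$.

*Part (c).* Fix a code, write $\varepsilon=\varepsilon_M$, and let $\sigma=2^{-\ell}$. Let $\Omega$ denote the shared randomness. A ball of radius $\sigma^{1-\varepsilon}$ has Gaussian measure $O(\sigma^{(1-\varepsilon)N})$. Fano's inequality and memorylessness give

$$(1-\varepsilon)^2N\ell-o(\ell)\le I(\mathbf S;\mathbf Y\mid\Omega)\le\sum_iI(X_i;Y_i\mid\Omega). \tag{10}$$

A zero row of a linear encoder contributes nothing. Every other input has an admissible law, and its term is at most $I(X_i;Y_i)$.

Drop the index. Put $\tilde X=X+\sigma Z$ and $Q=\lfloor2^\ell\tilde X\rfloor$. Then

$$I(X;Y)\le I(Q;Y)+I(X;\tilde X\mid Q).$$

The last term is $O(1)$. Indeed, the differential entropy of $\tilde X$ given $Q$ is at most $-\ell$. Given $(X,Q)$, it equals $-\ell+\frac12\log(2\pi e)-H(Q\mid X)$, and $H(Q\mid X)$ is bounded.

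The law of $\tilde X$ tends in total variation to the law $P$ of $X$. We can therefore couple $(\tilde X,Y)$ with an input-output pair $(X',Y')$ of $W$ under $P$, so that they agree with probability $1-o(1)$. Conditioning on whether they agree gives

$$H(\lfloor2^\ell X'\rfloor\mid Y')\le H(Q\mid Y)+1+H(\lfloor X'\rfloor)+o(\ell).$$

Since $H(Q)\le\ell+O(1)$, we obtain $I(X;Y)\le\ell\,\overline d_P+o(\ell)$. Now (10) yields $(1-\varepsilon_M)^2N\le MC$, which proves (c).

*Part (d).* First consider a reference experiment with standard Gaussian $\mathbf X$. By Theorem 1(b), applied to the set of all columns, decoding from $(\mathbf F_{\mathbf t}\mathbf X,\mathbf Y)$ fails almost surely on

$$\sum_i(1-a_i)<N. \tag{11}$$

For a mixture channel, this holds for all $\mathbf t$ with nonzero entries. To see this, reveal which coordinates are posterior atoms, together with their values. On (11), more than $M-N$ coordinates remain, and they have a joint density. Their law given the measurements has no atoms.

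In the actual experiment, $\mathbf u=\mathbf F_{\mathbf t}\mathbf X=\mathbf F_{\mathbf t}\mathbf b$ has a density. Extend the reference experiment by drawing $\mathbf b$ from its actual conditional law given $\mathbf u$. This only randomizes the decoder.

Given $\mathbf b$, the vector $\mathbf X$ is a nondegenerate Gaussian on the same coset in both experiments. The actual law of $(\mathbf b,\mathbf X,\mathbf Y)$ is therefore absolutely continuous with respect to the reference law. So the actual decoder also fails almost surely on (11).

Given $\mathbf X$, the variables $1-a_i\in[0,1]$ are independent, with means $c(X_i)\le C$ by (3). Hoeffding's inequality completes the proof. ∎

## Appendix V
### Proofs of Theorems 4 and 5

*Theorem 4.* Condition on $(Y,Y')$. Let $\mu$ be the product posterior, let $z=(X,X')$, and put $D=a+a'$. By Proposition 2(b), $\mu(B(z,\delta))=\delta^{D+o(1)}$, and all local dimensions may be computed with balls.

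Write $\pi_\beta(v)=v_1/\beta-v_2$. Then

$$\operatorname{vol}\{\beta\in[1,2]:|\pi_\beta v|\le\delta\}=O(\min(1,\delta/\|v\|)). \tag{12}$$

Indeed, if $|v_2|\ge2|v_1|$, then $|\pi_\beta v|\ge|v_2|/2$. Otherwise, the derivative in $\beta$ has magnitude comparable to $\|v\|$.

Integrating (12) against $\mu$ gives

$$\int_1^2(\pi_\beta\mu)(B(\pi_\beta z,\delta))\,d\beta\le\delta^{\min(1,D)+o(1)}.$$

By Markov's inequality and Borel–Cantelli along powers of two, the integrand obeys the same bound for almost every $\beta$. It is at least $\delta^{D+o(1)}$, because $\pi_\beta$ is Lipschitz. It is also almost surely at least a constant times $\delta$, by the differentiation result used in Lemma 2. Hence $a^-=\min(1,D)$.

Let $\mu_u$ be the conditional law on the line $\pi_\beta z=u$. The coordinate $X'$ parametrizes this line bi-Lipschitzly. So $a^+$ is the local dimension of $\mu_u$ at $z$.

For a dyadic square $Q$ of side $2^{-\ell}$ and positive mass, consider the points $z\in Q$ with

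$$\mu_{\pi_\beta z}(Q)\le\ell^{-2}\,\frac{\mu(Q)}{(\pi_\beta\mu)(\pi_\beta Q)} .$$

Integrating $\mu_u(Q)$ over $u\in\pi_\beta Q$ shows that these points have mass at most $\ell^{-2}\mu(Q)$. Sum over $Q$ and apply Borel–Cantelli. The upper local dimension of $\mu_u$ is then at most $D-a^-=(D-1)_+$.

For the reverse bound, suppose $D>1$. Apply Lemma 2 to the square of side $2^{-\ell}$ containing $z$ and to its eight neighbors. By Fatou's lemma and (12), the sum of the nine lower limits has integral over $\beta$ at most

$$O(1)\int_{\|z'-z\|\le3\cdot2^{-\ell}}\frac{d\mu(z')}{\|z'-z\|}\le2^{-\ell(D-1)+o(\ell)}.$$

Borel–Cantelli gives lower local dimension at least $D-1$. Fubini now yields (5) for almost every $\beta$.

The last assertion is Theorem 1(a) for $\mathbf F=(1,-1)$. Its conclusion depends on $\mathbf t$ only through $t_1/t_2=1/\beta$. ∎

*Theorem 5.* At each stage there are finitely many pairs, and they do not depend on the next parameter. With probability one, Theorem 4 therefore applies at every step. Fix such a parameter sequence.

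Follow a uniformly random sequence of minus and plus steps, and let $d_n$ be the resulting conditional dimension. By (6), this is a bounded martingale with $|d_{n+1}-d_n|\ge d_n(1-d_n)$. It converges to a variable $d_\infty\in\{0,1\}$ of mean $d$. This proves (a).

Let $\zeta_n$ be the probability that the posterior of the current pair is not a point mass. The minus posterior is a point mass if both parent posteriors are. The plus posterior is a point mass if either parent posterior is, or if $a+a'<1$. Hence

$$d\le\zeta,\qquad\zeta^-\le2\zeta-\zeta^2,\qquad\zeta^+\le\min(\zeta^2,2d),$$

where $d$ and $\zeta$ refer to the parent pair. Thus $\zeta_n$ is a bounded supermartingale. Plus steps occur infinitely often, so its limit lies between $d_\infty$ and $\min(1,2d_\infty)$. The limit is therefore $d_\infty$, and we can fix $n_0$ with $\mathbb E\zeta_{n_0}<1-R$.

For each of the $2^{n_0}$ pairs at stage $n_0$, use the following function of its observation. It returns the location of the posterior if that posterior is a point mass, and an erasure symbol otherwise. These functions form the finite list in (b).

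Given correct earlier decisions, the $M/2^{n_0}$ copies of each such pair are now uses of an erasure channel. At later stages, a minus value is known if both parents are known, and a plus value is known if either is. This is the SC erasure decoder, with a constant number of arithmetic operations per node.

By [5], for a BEC of erasure probability $\zeta$ and any $\gamma'<1/2$, the fraction of synthetic channels at length $M'$ with erasure probability at most $2^{-(M')^{\gamma'}}$ tends to $1-\zeta$. Take $M'=M/2^{n_0}$ and $\gamma<\gamma'<1/2$, and select those indices. Their overall fraction tends to $1-\mathbb E\zeta_{n_0}>R$. A union bound on the first decoding failure gives error probability at most $M2^{-(M')^{\gamma'}}\le2^{-M^\gamma}$ for large $M$. ∎
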